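# Tight Regret for IO-Adam: The Price of Forgetting, Momentum and a Small Buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

IO-Adam (Chen et al., 2026) replaces Adam's second moment by a product of input and output-gradient statistics, stored in a buffer with $b$ columns. Its main theorem claims $O(\sqrt T)$ regret, but the proof needs a monotonicity property that the optimizer lacks. We determine the regret without this property. For $d$ weights in $[-D,D]$, gradient scale $G$ and $M=1/(1-\beta_1)$, the worst-case regret under the best learning rates is, up to absolute constants,

$$
dDG\,\min\left\{T,\ \sqrt{MT\Big((1-\beta_2)T+\log\big(3+\tfrac{T}{b+M}\big)\Big)}\right\}.
$$

The upper and lower bounds match for every horizon, pair of decay rates, buffer size and Hölder exponent, and every batch size of at least two. Even when forgetting is negligible, the rate $\sqrt T$ requires $\Omega(T)$ columns. We then give a modification that attains $O(dDG\sqrt{MT})$ with fixed $\beta_2$ and the memory of two columns.

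## 1. Introduction

Adam (Kingma & Ba, 2015) stores a second moment for every weight, which is expensive for large networks. Chen et al. (2026) use the fact that the gradient of a linear layer is a product of its input and its output gradient, and average the two factors separately. Their optimizer, IO-Adam, needs $b(m+n)$ numbers for the second moment of an $n\times m$ matrix.

Their Proposition 3.1, detailed in their Theorem A.4, claims regret $O(\sqrt T)$. The proof lets $\beta_1$ decay geometrically and, as they note, requires a nondecreasing second moment. Their algorithm has neither property. The usual remedy, an entrywise running maximum, would bring back the $mn$ numbers that were saved. The bound also leaves open whether the buffer size or the proposed Hölder exponent affects convergence.

We analyze the optimizer with constant momentum and a second moment that is free to decrease. **We prove the following:**

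- We give matching upper and lower regret bounds in all of $T,\beta_1,\beta_2,b$ (Theorem 3.2). The lower bound allows arbitrary warm-up during the first half of the run.
- We identify a logarithmic loss caused by multiplying two averages. It remains as $\beta_2\to1$. Block-wise Adam, whose regret we also determine, does not suffer it (Corollary 3.4).
- We obtain the claimed $\sqrt T$ rate for a modified optimizer with $2(m+n)$ second-moment entries, with a constant independent of $\beta_2$ (Theorem 3.5).

## 2. Related Works

**Regret of Adam.** Reddi et al. (2018) showed that Adam can have linear regret because it damps large gradients relative to small ones. They proposed the running maximum of AMSGrad. Heilman & Mohanty (2026) extended the counterexample to all $\beta_1,\beta_2$ and $\epsilon$, for slowly vanishing learning rates. Their average regret is a positive constant that depends on these parameters.

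With one column, one sample and a constant input, IO-Adam is Adam. The qualitative failure for fixed $\beta_2$ is therefore already implicit in these papers, and our Lemma B.1 builds on their mechanism. What is new is the exact order of the regret, including learning rates tuned to the horizon.

Alacaoglu et al. (2020) proved $O(\sqrt T)$ regret for AMSGrad with constant $\beta_1$. We use their summation by parts. Our Lemma A.2 extends a summation inequality from the nonconvex analysis of Défossez et al. (2022).

**Regret of Memory-Efficient Optimizers.** Upper bounds are known for diagonal Shampoo (Gupta et al., 2018), extreme tensoring (Chen et al., 2019), SM3 (Anil et al., 2019) and row-wise AdaGrad (Zhang et al., 2026). These results concern cumulative statistics, which never decrease. Our modification combines the AMSGrad maximum with a product of fourth roots like that of diagonal Shampoo.

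*Table 1.* Comparison of regret results. The quantity $K$ is defined in (2).

| Result | Optimizer | Needs a monotone second moment | Conclusion |
|---|---|---|---|
| Alacaoglu et al. (2020) | AMSGrad | yes | $O(\sqrt T)$ |
| Heilman & Mohanty (2026) | Adam | no | not $o(T)$ |
| Chen et al. (2026) | IO-Adam, decaying $\beta_1$ | yes, in the proof | $O(\sqrt T)$ |
| Theorem 3.2 | IO-Adam, constant $\beta_1$ | no | $\Theta(\min\{T,\sqrt{MTK}\})$ |

## 3. Determining the Regret of Input and Output Tracking

### 3.1. Preliminaries

The weights are $W_t\in[-D,D]^{n\times m}$, with $W_1=0$ and $d=mn$. In round $t$, a convex loss $f_t$ has a subgradient $\Delta_tX_t^\top$ at $W_t$. Here $X_t\in\mathbb R^{m\times bs}$ is the input, $\Delta_t\in\mathbb R^{n\times bs}$ is the output gradient, and $bs$ is the batch size. The regret is

$$
R(T)=\max_{U\in[-D,D]^{n\times m}}\sum_{t=1}^T\big(f_t(W_t)-f_t(U)\big).
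$$

Fix $p,q\in(1,\infty)$ with $1/p+1/q=1$. We assume that the rows of $X_t$ have $p$-norm at most $G_x$ and the rows of $\Delta_t$ have $q$-norm at most $G_\delta$. Gradient entries are then bounded by $G=G_xG_\delta$.

Chen et al. (2026) also use a bound on the factored second moment, just before their Eq. 37. Such a bound does not follow from bounded gradients alone, because samples in a batch can cancel.

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

### 3.2. The Second Moment Estimation

Consider the entry $w_t$ in position $(i,j)$. Let $x_t$ be row $j$ of $X_t$, let $\delta_t$ be row $i$ of $\Delta_t$, and let $g_t=\langle\delta_t,x_t\rangle$. For $\beta_1,\beta_2\in[0,1)$ and each residue $k$ modulo $b$, put

$$
c_{t,k}=\sum_{s\le t,\ s\equiv k}\beta_2^{t-s}\|x_s\|_p^p,\qquad
r_{t,k}=\sum_{s\le t,\ s\equiv k}\beta_2^{t-s}\|\delta_s\|_q^q,\qquad
H_t=\Big(\sum_k c_{t,k}^{2/p}r_{t,k}^{2/q}\Big)^{1/2}.
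$$

Let $\nu_t=\sum_{a=0}^{t-1}\beta_2^a$ and $\mu_0=0$. With learning rates $\alpha_t>0$, IO-Adam performs

$$
\mu_t=\beta_1\mu_{t-1}+(1-\beta_1)g_t,\qquad
w_{t+1}=\operatorname{clip}_{[-D,D]}\Big(w_t-\gamma_t\frac{\mu_t}{H_t}\Big),\qquad
\gamma_t=\frac{\alpha_t\nu_t}{1-\beta_1^t}.\tag{1}
$$

The weight does not move if $H_t=0$. The factor $\gamma_t$ contains both bias corrections.

For $p=2$, this is Algorithm 2 of Chen et al. (2026) with $\epsilon=0$, as in their proof. For $b=1$, it is their Hölder variant, with each factor raised to the reciprocal of its own exponent. Clipping enforces their assumption of bounded iterates and has no effect on a run that stays in the box.

We write

$$
M=\frac1{1-\beta_1},\quad
N=\min\Big\{T,\frac1{1-\beta_2}\Big\},\quad
L=\log\Big(3+\frac T{b+M}\Big),\quad
K=(1-\beta_2)T+L.\tag{2}
$$

Note that $K\ge T/N$ and $N/2\le\nu_T\le N$.

Let $h_\tau$ be the Euclidean norm of the vector in $\mathbb R^b$ with entries $\sum_{0\le a<\tau,\ a\equiv k}\beta_2^a$. It is the value of $H$ after $\tau$ rounds of unit-norm data, starting from an empty buffer.

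**Lemma 3.1.** *Let $G_x=G_\delta=1$. Then:*

1. *$\beta_2H_{t-1}\le H_t\le h_t$.*
2. *$H_t^2\ge\sum_{s\le t}\beta_2^{2(t-s)}g_s^2$ and $\sqrt b\,H_t\ge\sum_{s\le t}\beta_2^{t-s}|g_s|$.*
3. *$h_\tau$ is nondecreasing, $h_{s+\tau}\le h_s+\beta_2^sh_\tau$, and $\nu_\tau^2/b\le h_\tau^2\le\nu_\tau+\nu_\tau^2/b$.*

*Proof.* Part 1 follows from the definitions and $1/p+1/q=1$. Hölder's inequality, applied over time and then over the batch, gives

$$
c_{t,k}^{1/p}r_{t,k}^{1/q}\ge\sum_{s\le t,\ s\equiv k}\beta_2^{t-s}|g_s|.
$$

Part 2 follows by dropping cross terms and by Cauchy–Schwarz, respectively. In part 3, monotonicity is entrywise and the second claim is the triangle inequality. For the last claim, the entries sum to $\nu_\tau$. The largest is at most $1+\nu_\tau/b$, since $\beta_2^{jb}$ is at most the mean of the preceding $b$ powers. ∎

For $b\le\tau\le N$, the denominator $h_\tau$ grows linearly in $\tau$, whereas Adam's grows like $\sqrt\tau$. After a quiet period, the steps of IO-Adam therefore form a harmonic series. This produces the term $L$.

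### 3.3. Convergence Analysis

Call a schedule *admissible* if $\alpha_t\le2\alpha_s$ whenever $T/2\le s\le t\le T$. This includes $\alpha/\sqrt t$, constant rates, and any warm-up in the first half followed by decay. Let $R^*(T)$ be the infimum, over admissible schedules, of the worst-case regret. The schedule may depend on $T$ and on all other parameters.

**Theorem 3.2 (Tight Regret Bound).** *For all $T,b\ge1$, $\beta_1,\beta_2\in[0,1)$, $p\in(1,\infty)$ and $bs\ge2$,*

$$
R^*(T)\asymp dDG\,\min\{T,\sqrt{MTK}\}.
$$

*The upper bound is attained by the constant choice $\gamma_t=D\sqrt{T/(MK\min\{b,N\})}$. It also holds for $bs=1$, and against every comparator sequence in the box with $\sum_{t<T}\|U_{t+1}-U_t\|_1\le dD(1-\beta_2)T$, where the norm is entrywise. The lower bound uses linear losses fixed in advance.*

The proofs are in Appendices A and B. Allowing the hyperparameters to depend on $T$, the theorem gives exact criteria:

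- Sublinear regret is attainable if and only if $(1-\beta_2)/(1-\beta_1)\to0$ and $(1-\beta_1)T\to\infty$.
- Regret $O(\sqrt T)$ is attainable if and only if $1-\beta_1=\Omega(1)$, $1-\beta_2=O(1/T)$ and $b=\Omega(T)$.
- For fixed $\beta_1$ and $b$, optimizing both $\beta_2$ and the schedule gives $\Theta(\sqrt{T\log T})$, for every Hölder exponent.

For fixed $\beta_1,\beta_2$ and large $T$, the best average regret has order $dDG\min\{1,\sqrt{(1-\beta_2)/(1-\beta_1)}\}$. The schedule $\alpha/\sqrt t$ with fixed $\alpha$ loses even this guarantee.

**Corollary 3.3.** *Fix $\alpha,\beta_1,\beta_2,b,p$ and $bs\ge2$, and let $\alpha_t=\alpha/\sqrt t$. For all large $T$, there is an instance on which clipping never acts and $R(T)\gtrsim dDGT$.*

Thus Proposition 3.1 of Chen et al. (2026) does not hold as stated. The regret can be an absolute fraction of the trivial bound, however close $\beta_2$ is to one.

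For comparison, consider *block-wise Adam*. It partitions the weights into blocks and keeps one moving average of the mean squared gradient per block, as in the subset-norm method (Nguyen & Nguyen, 2024). We again use $\epsilon=0$, clipping, and gradient entries bounded by $G$.

**Corollary 3.4.** *If all blocks have at least two entries, block-wise Adam satisfies*

$$
R^*(T)\asymp dDG\min\Big\{T,\sqrt{MT\big(1+(1-\beta_2)T\big)}\Big\}.
$$

*The upper bound also holds for blocks of size one, that is, for Adam.*

### 3.4. A Modification That Attains the $\sqrt T$ Rate

Squaring the two statistics before averaging removes the harmonic series. Taking running maxima of the factors removes the cost of forgetting. Starting from zero, define

$$
c_t=\beta_2c_{t-1}+\|x_t\|_p^{2p},\qquad
r_t=\beta_2r_{t-1}+\|\delta_t\|_q^{2q},\qquad
H_t=\Big(\max_{s\le t}c_s\Big)^{\frac1{2p}}\Big(\max_{s\le t}r_s\Big)^{\frac1{2q}}.\tag{3}
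$$

This takes $2(m+n)$ numbers for the whole layer. Put $N_t=\min\{t,1/(1-\beta_2)\}$.

**Theorem 3.5.** *Suppose $1-\beta_2\le(1-\beta_1)/2$. Run (1) with the denominator (3) and $\gamma_t=D\sqrt{N_t/(Mt)}$. Then, for all $T$ simultaneously,*

$$
R(T)\lesssim dDG\sqrt{\frac{T}{1-\beta_1}}.
$$

The condition covers $(\beta_1,\beta_2)=(0.9,0.999)$ and $(0.9,0.95)$. The bound is independent of $\beta_2$, whereas the one claimed in Theorem A.4 of Chen et al. (2026) contains a factor $1/(1-\beta_2)$ even after $\alpha$ is tuned. Appendix C proves this theorem and both corollaries.

## 4. Conclusion

We determined the worst-case regret of IO-Adam up to absolute constants. Forgetting contributes $(1-\beta_2)T$ to $K$, a small buffer contributes a logarithm, and momentum multiplies the regret by $\sqrt M$. A change to the tracked statistics gives the $\sqrt T$ rate with the memory of two columns.

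Our lower bound requires $\epsilon=0$, at least two samples per batch, and an admissible schedule. It concerns adversarial losses and does not predict performance on a particular training task. We have not tested the modification experimentally.

## References

- Alacaoglu, Malitsky, Mertikopoulos, Cevher (2020). A new regret analysis for Adam-type algorithms. ICML.
- Anil, Gupta, Koren, Singer (2019). Memory-efficient adaptive optimization. arXiv:1901.11150.
- Chen, Agarwal, Hazan, Zhang, Zhang (2019). Extreme tensoring for low-memory preconditioning. arXiv:1902.04620.
- Chen, Huo, Yan (2026). IO-Adam: Rethinking memory-efficient adaptive optimizers from gradient computation. ICML.
- Défossez, Bottou, Bach, Usunier (2022). A simple convergence proof of Adam and Adagrad. TMLR.
- Gupta, Koren, Singer (2018). Shampoo: Preconditioned stochastic tensor optimization. arXiv:1802.09568.
- Heilman, Mohanty (2026). On the convergence of Adam, revisited. arXiv:2607.03519.
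- Kingma, Ba (2015). Adam: A method for stochastic optimization. ICLR.
- Nguyen, Nguyen (2024). Efficient adaptive optimization via subset-norm and subspace-momentum. arXiv:2411.07120.
- Reddi, Kale, Kumar (2018). On the convergence of Adam and beyond. ICLR.
- Zhang, Yu, Zhao (2026). Matrix AdaGrad: Row-wise and column-wise adaptive subgradient methods. arXiv:2609.21815.

## A. Proof for the Upper Bound in Theorem 3.2

In all appendices we rescale so that $D=G_x=G_\delta=1$. By convexity, it suffices to bound the linearized regret of each entry and sum.

We have $g_t=\mu_t+(M-1)(\mu_t-\mu_{t-1})$. Summation by parts gives, for any $y_1,\dots,y_{T+1}$,

$$
\sum_{t=1}^Tg_ty_t=\sum_{t=1}^T\Big[\mu_ty_t+(M-1)\mu_t(y_t-y_{t+1})\Big]+(M-1)\mu_Ty_{T+1}.\tag{4}
$$

**Lemma A.1.** *Put $A_t=H_t/\gamma_t$ and $A_0=0$. Suppose $\mu_t=0$ whenever $A_t=0$, and read $0/0$ as $0$. For $u_t\in[-1,1]$ with $P=\sum_{t<T}|u_{t+1}-u_t|$,*

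$$
\sum_tg_t(w_t-u_t)\le2\sum_t(A_t-A_{t-1})_++M\sum_t\frac{\mu_t^2}{A_t}+\big(2\max_tA_t+M\big)P+2\min\{M,T\}.
$$

*Proof.* Clipping is nonexpansive, so

$$
\mu_t(w_t-u_t)\le\frac{A_t}2\big[(w_t-u_t)^2-(w_{t+1}-u_t)^2\big]+\frac{\mu_t^2}{2A_t}.
$$

On $[-1,1]$ we have $(w-u)^2\le4$ and $|(w-u)^2-(w-u')^2|\le4|u-u'|$. The first terms on the right therefore sum to at most $2\sum_t(A_t-A_{t-1})_++2P\max_tA_t$.

Now apply (4) with $y_t=w_t-u_t$ and $u_{T+1}=u_T$. The remaining terms are bounded using $\mu_t(w_t-w_{t+1})\le\mu_t^2/A_t$ and $|\mu_t|\le\min\{1,T/M\}$. ∎

**Lemma A.2.** *Let $\lambda\in(0,1)$, $a_t\ge0$, and $z_t=\sum_{s\le t}\lambda^{t-s}a_s\le Z$ for $t\le T$. Let $\psi\ge0$ be nonincreasing and integrable on $(0,Z]$, with $z\psi(z)\le\kappa$. Omitting terms with $a_t=0$,*

$$
\sum_{t\le T}a_t\psi(z_t)\le\int_0^Z\psi+\kappa T\log(1/\lambda).
$$

*Proof.* We have $a_t\psi(z_t)\le\int_{\lambda z_{t-1}}^{z_t}\psi\le\int_{z_{t-1}}^{z_t}\psi+\kappa\log(1/\lambda)$. The signed integrals telescope. ∎

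We also need to compare momenta with gradients. If $\lambda<1$, $1-\lambda\le(1-\beta_1)/2$ and $j\in\{1,2\}$, then

$$
\sum_{s\le t}\lambda^{t-s}|\mu_s|^j\le2\sum_{s\le t}\lambda^{t-s}|g_s|^j.\tag{5}
$$

Indeed, Jensen's inequality gives $|\mu_s|^j\le(1-\beta_1)\sum_{i\le s}\beta_1^{s-i}|g_i|^j$. Exchanging the sums produces a factor at most $(1-\beta_1)/(1-\beta_1/\lambda)\le2$.

**Lemma A.3.** *Let $b_*=\min\{b,N\}$. If $MK\le T/4$, then $\sum_{t\le T}\mu_t^2/H_t\le8\sqrt{b_*}\,K$.*

*Proof.* The hypothesis gives $M\le N/4$ and $1-\beta_2\le(1-\beta_1)/4$. Hence (5) applies with $\lambda=\beta_2$ and with $\lambda=\beta_2^2$, and $\log(1/\beta_2)\le2(1-\beta_2)$. Put

$$
S_t=\sum_{s\le t}\beta_2^{t-s}|g_s|,\qquad Q_t=\sum_{s\le t}\beta_2^{2(t-s)}g_s^2\le S_t.
$$

*Case $b\le M$.* Here $b=b_*$. Let $z_t=\sum_{s\le t}\beta_2^{t-s}|\mu_s|\le N$. We have $S_t\ge M|\mu_t|$ because $\beta_1\le\beta_2$, and $2S_t\ge z_t$ by (5). Since $|\mu_t|\le1$, it follows that $3S_t\ge|\mu_t|(M+z_t)$. Lemmas 3.1 and A.2 give

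$$
\sum_t\frac{\mu_t^2}{H_t}\le3\sqrt b\sum_t\frac{|\mu_t|}{M+z_t}\le3\sqrt b\,\big[\log(1+N/M)+2(1-\beta_2)T\big]\le6\sqrt b\,K.
$$

*Case $b>M$.* Let $z_t=\sum_{s\le t}\beta_2^{2(t-s)}\mu_s^2\le\min\{N,2Q_t\}$ and $\psi(z)=\min\{z^{-1/2},\sqrt b/z\}$. Lemma 3.1 gives $H_t\ge\max\{\sqrt{Q_t},Q_t/\sqrt b\}$, so $1/H_t\le2\psi(z_t)$. On $(0,N]$ we have $z\psi(z)\le\sqrt{b_*}$, and

$$
\int_0^N\psi=\sqrt{b_*}\big(2+\log(N/b_*)\big)\le4\sqrt{b_*}\,L.
$$

Lemma A.2 with $\lambda=\beta_2^2$ finishes the proof. ∎

*Proof of the upper bound.* A constant $\gamma_t=\gamma$ corresponds to $\alpha_t=\gamma(1-\beta_1^t)/\nu_t$. This is admissible because $1-\beta_1^{2s}\le2(1-\beta_1^s)$.

If $MK>T/4$, the trivial bound of $2T$ per entry suffices. Otherwise $\beta_2>0$, so $H_t=0$ implies $\mu_t=0$. By Lemma 3.1,

$$
\sum_t(H_t-H_{t-1})_+=H_T+\sum_t(H_{t-1}-H_t)_+\le h_T\big(1+(1-\beta_2)T\big),\qquad h_T\le\frac{\sqrt2\,N}{\sqrt{b_*}}.
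$$

The mean path length over the entries is at most $(1-\beta_2)T\le T/N\le K$. Lemmas A.1 and A.3 therefore bound the mean regret per entry by

$$
\frac{6\sqrt2\,T}{\gamma\sqrt{b_*}}+8\gamma M\sqrt{b_*}\,K+MK+2M.
$$

For the stated $\gamma$ this is $\lesssim\sqrt{MTK}$, since $M\le MK\le T$. ∎

## B. Proof for the Lower Bound in Theorem 3.2

Fix an admissible schedule, and let $R$ be its worst-case regret divided by $d$. A unit gradient in round one followed by zeros gives $R\ge1$. We may therefore assume that $T$ exceeds a large absolute constant.

Since $\nu_{2s}\le2\nu_s$, admissibility implies

$$
\gamma_t\le4\gamma_s\qquad(T/2\le s\le t\le T).\tag{6}
$$

This is the only property of the schedule that we use. Put

$$
t_0=\lfloor3T/4\rfloor,\qquad\theta=\gamma_{t_0}/h_T,\qquad N'=\max\{M,N\}.
$$

We construct one family of instances for small $\theta$ and another for large $\theta$.

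**Separating the gradient from the denominator.** Choose an *envelope* $e_t\in[0,1]$ and numbers $|g_t|\le e_t$. Put $\sigma_t=g_t/e_t$, or $0$ if $e_t=0$. Give all rows of $X_t$ and of $\Delta_t$, respectively, the values

$$
x_t=e_t^{1/p}(1,0,\dots,0),\qquad\delta_t=e_t^{1/q}\big(\sigma_t,(1-|\sigma_t|^q)^{1/q},0,\dots,0\big),
$$

and let $f_t(W)=\langle\Delta_t,WX_t\rangle$.

Every entry then has gradient $g_t$, and $\|x_t\|_p^p=\|\delta_t\|_q^q=e_t$. Thus $H_t$ is the Euclidean norm of $\big(\sum_{s\le t,\ s\equiv k}\beta_2^{t-s}e_s\big)_k$. The step sizes $\eta_t=\gamma_t/H_t$ are fixed by the envelope and do not depend on the gradients.

**Prescribing the momentum.** We may choose $\mu_t$ directly and set $g_t=\mu_t+(M-1)(\mu_t-\mu_{t-1})$. A *pulse* of length $\ell$ and amplitude $a$ is the momentum sequence $a\phi_1,\dots,a\phi_\ell$, where

$$
\phi_i=\frac{\min\{i,\ell+1-i,M\}}{2M},\qquad\Phi_\ell:=\sum_i\phi_i\ge\frac{\ell\min\{\ell,M\}}{16M}.\tag{7}
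$$

The inequality holds because at least half of the indices satisfy $\min\{i,\ell+1-i\}\ge\ell/4$.

On a stretch with constant envelope $e$, entered with zero momentum, any concatenation of zeros and pulses with $|a|\le e$ satisfies $|g_t|\le e$. Inside a pulse, this follows from $|\mu_t|\le e/2$ and $|\mu_t-\mu_{t-1}|\le e/(2M)$. At a zero or at the first round of a pulse, it follows from $|\mu_t|,|\mu_{t-1}|\le e/(2M)$.

If $\mu_T=0$, then by (4) the regret against $u$ is the sum of the *gains*

$$
\mu_t(w_t-u)+(M-1)\mu_t(w_t-w_{t+1}).\tag{8}
$$

The second term is nonnegative. It equals $(M-1)\eta_t\mu_t^2$ when clipping does not act.

**Lemma B.1 (Small Steps).** *Instances on which clipping never acts give*

$$
\text{(a)}\quad R\gtrsim\min\Big\{T,\frac{\max\{1,M/T\}}\theta\Big\},\qquad\qquad
\text{(b)}\quad R\gtrsim\min\Big\{T,\frac T{N'\theta}\Big\}.
$$

*Proof.* (a) Take $e_t=1$ throughout. For $t>t_0$, Lemma 3.1 gives $H_t=h_t\ge h_T/2$, so $\eta_t\le8\theta$. Set $g_t=0$ up to $t_0$ and $g_t=a$ afterwards, where

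$$
a=\min\Big\{1,\frac{\max\{1,M/T\}}{16\theta T}\Big\}.
$$

Since $0\le\mu_t\le a\min\{1,T/M\}$, the weight stays in $[-1/2,0]$. The regret against $-1$ is at least $aT/8$.

(b) If $T\le200N'$, use (a). Otherwise $N=1/(1-\beta_2)$. Let $B=\lceil6N'\rceil$ and $\xi=1/192$, so that $\beta_2^B\le\xi$. Place $\gtrsim T/N'$ disjoint cycles in $(t_0,T]$, each made of four blocks of length $B$. Outside the cycles, the envelope and the momentum are zero.

| Block | Envelope | Momentum |
|---|---|---|
| 1 | $\xi$ | zero |
| 2 | $\xi$ | pulse of length $B-1$ and amplitude $-a'$, then a zero |
| 3 | $1$ | zero |
| 4 | $1$ | pulse of length $B-1$ and amplitude $a$, then a zero |

In block 2, $H_t\le(\xi+\beta_2^B)h_T\le2\xi h_T$. In block 4, $H_t\ge h_B\ge(1-\beta_2^B)h_T\ge h_T/2$. Let $\gamma'$ be the value of $\gamma_t$ at the start of block 3. By (6), $\gamma'\le4\gamma_{t_0}$ and

$$
\eta_t\ge\frac{\gamma'}{8\xi h_T}\ \text{ in block 2},\qquad\eta_t\le\frac{8\gamma'}{h_T}\ \text{ in block 4}.
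$$

Write $\Phi=\Phi_{B-1}\gtrsim N'$ and take $a=\frac1{64}\min\{1,1/(\Phi\theta)\}$. The pulse in block 4 lowers the weight by

$$
\rho\le8a\Phi\gamma'/h_T\le32a\Phi\theta\le1/2.
$$

The pulse in block 2 raises it by an amount that is linear in $a'$ and at least $a'\Phi\gamma'/(8\xi h_T)$. Hence some $a'\le64\xi a\le\xi$ raises it by exactly $\rho$.

With this choice, the cycle starts and ends at $w=0$ and stays in $[0,1/2]$. By (8), its gain against $u=-1$ is at least

$$
a\Phi-\tfrac32a'\Phi\ge\tfrac12a\Phi\gtrsim\min\{N',1/\theta\}.
$$

Summing over the cycles proves (b). ∎

**Lemma B.2 (Large Steps).** *There are absolute constants $c_0,C_0>0$ such that*

$$
R\ge c_0\sum_{\tau=1}^{\lfloor T/5\rfloor}\min\Big\{1,\frac{M\theta h_T}{h_\tau}\Big\}-C_0\min\Big\{M,\ 1+\sqrt{M/\theta}\Big\}.
$$

*Proof.* Let the envelope be zero up to $t_1=\lceil T/2\rceil$ and one afterwards. Let $J=\{t_1+1,\dots,t_1+\lfloor T/5\rfloor\}\subset[T/2,t_0]$. Since $H_{t_1+\tau}=h_\tau$ is nondecreasing, (6) gives, within $J$,

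$$
\eta_{t_1+\tau}\ge\frac{\theta h_T}{4h_\tau}\ge\frac\theta4,\qquad\eta_t\le4\eta_s\quad(s\le t).\tag{9}
$$

Put $\eta_t^*=\min\{\eta_s:s\in J,\ s\le t\}$ and $\eta^{(k)}=4M2^{-k}$. Partition $J$ into the intervals

$$
J_0=\{t:\eta_t^*\ge4M\},\qquad J_k=\{t:\eta^{(k)}\le\eta_t^*<2\eta^{(k)}\}\quad(k\ge1).
$$

We fill each interval with excursions that start and end at $w=0$, and use zero momentum in all other rounds. Gains are measured against $u=0$.

*Excursions in $J_0$.* Use the three momenta $1/(2M)$, $-1/(2M)$ and $1/\eta_t$, where $t$ is the third round. Each is a feasible pulse of length one. The weight moves $0\to-1\to1\to0$, and the total gain is at least $1/2$.

*Excursions in $J_k$, $k\ge1$.* Write $\eta=\eta^{(k)}\le2M$, so that $\eta\le\eta_t\le8\eta$ on $J_k$. Use a positive pulse followed by a negative pulse, both of length $\ell$. Choose their amplitudes so that each moves the weight by

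$$
\rho=\min\{1,\eta\Phi_\ell\}.
$$

Both amplitudes have absolute value at most one. The weight moves from $0$ to $-\rho$ and back without clipping.

If $M<18$, take $\ell=1$. Then $\rho=\eta/(2M)$ and all terms in (8) are nonnegative. The second round gains at least $\rho^2/(8\eta)\gtrsim\min\{1,M\eta\}$.

If $M\ge18$, take $\ell=\lceil\min\{M/16,\sqrt{M/\eta}\}\rceil\le(M-1)/8$. The sum of $\mu_tw_t$ is at least $-\rho^2/\eta$ over the first pulse and is nonnegative over the second. By Cauchy–Schwarz over both pulses,

$$
\sum\eta_t\mu_t^2\ge\frac{(2\rho)^2}{\sum\eta_t}\ge\frac{\rho^2}{4\ell\eta}.
$$

The excursion therefore gains at least

$$
\frac{(M-1)\rho^2}{4\ell\eta}-\frac{\rho^2}\eta\ge\frac{(M-1)\rho^2}{8\ell\eta}.
$$

Put $y=\eta\ell^2/M$. Our choice of $\ell$ gives $\min\{M\eta/256,1\}\le y\le(1+\sqrt2)^2$, and (7) gives $\rho\ge y/16$. The gain per round is thus $\gtrsim\rho^2/y\gtrsim\min\{1,M\eta\}$.

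*Unused rounds.* In every case, an excursion gains $\gtrsim\sum\min\{1,M\eta_t\}$, summed over its rounds. At most two rounds of $J_0$ are unused. For $k\ge1$, the sum of $\min\{1,M\eta_t\}$ over the unused rounds of $J_k$ is

$$
\lesssim\min\Big\{M,\sqrt{M/\eta^{(k)}}\Big\}\cdot\min\{1,M\eta^{(k)}\}.
$$

These bounds decrease geometrically on both sides of $\eta^{(k)}=1/M$, so their sum is $\lesssim M$. By (9), $J_k$ is empty unless $\eta^{(k)}>\theta/8$. The sum over nonempty intervals is therefore also $\lesssim\sqrt{M/\theta}$. Together with the first inequality in (9), this proves the lemma. ∎

*Proof of the lower bound.* Let $\Lambda$ be a sufficiently large absolute constant, and let $\Lambda'\ge\Lambda^2$ be another.

**Short horizons: $T\le\Lambda M$.** If $\theta\le\Lambda'M/T^2$, Lemma B.1(a) gives $R\gtrsim T$. Otherwise $M\theta\ge1$ and $\sqrt{M/\theta}\le T/\sqrt{\Lambda'}$. Lemma B.2 then gives

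$$
R\ge c_0\lfloor T/5\rfloor-C_0\big(1+T/\sqrt{\Lambda'}\big)\gtrsim T.
$$

From now on assume $T>\Lambda M$.

**The forgetting term.** Put $R_1=T\sqrt{M/N'}$, so that $T\ge R_1\ge\sqrt{MT}\ge\sqrt\Lambda\,M$. If $\theta\le1/\sqrt{MN'}$, Lemma B.1(b) gives $R\gtrsim R_1$. Otherwise Lemma B.2 and $h_\tau\le h_T$ give

$$
R\ge c_0\lfloor T/5\rfloor\sqrt{M/N'}-C_0M\gtrsim R_1.
$$

If $M\ge N$, then $R_1=T$ and we are done. Otherwise $N'=N$, and we have shown

$$
R\gtrsim\sqrt{MT\max\{1,(1-\beta_2)T\}}.\tag{10}
$$

**The buffer term.** It remains to prove $R\gtrsim\min\{T,\sqrt{MTL}\}$ when $N'=N$. By (10), we may assume $L>\Lambda$. If $\theta\le N^{-1}\sqrt{T/(ML)}$, the claim is Lemma B.1(b).

Otherwise put $\tau_0=\sqrt{(b+M)T}$. Since $L$ is large, $b\le T$ and so $\tau_0\ge b$. For $\tau\ge\tau_0$, Lemma 3.1 gives $h_\tau\le\tau\sqrt{2/b}$ and $h_T\ge N/(2\sqrt b)$. Hence

$$
\frac{M\theta h_T}{h_\tau}\ge\frac{\sqrt{MT/L}}{3\tau},
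$$

and the right side is at most one. Moreover,

$$
\sum_{\tau_0\le\tau\le T/5}\frac1\tau\ge\frac12\log\frac T{b+M}-\log10\ge\frac L4.
$$

Lemma B.2 yields $R\ge\frac{c_0}{12}\sqrt{MTL}-C_0M\gtrsim\sqrt{MTL}$. Together with (10), this proves $R\gtrsim\min\{T,\sqrt{MTK}\}$. ∎

## C. Proofs for the Corollaries and Theorem 3.5

*Proof of Corollary 3.3.* As $T\to\infty$, $N'$ stays bounded, $h_T\ge1$ and $\gamma_{t_0}\to0$. Eventually $N'\theta\le1$, and Lemma B.1(b) applies.

The comparator may also be taken over all of $\mathbb R^{n\times m}$, as in Chen et al. (2026). To do so, add the $\ell_1$ distance to the box to each loss. This leaves the run unchanged, keeps gradients bounded, and places a global minimizer of the total loss in the box. ∎

*Proof of Corollary 3.4.* Within a block, the update is (1) with

$$
H_t^2=\sum_{s\le t}\beta_2^{t-s}\,\overline{g_s^2},\qquad\gamma_t=\frac{\alpha_t\sqrt{\nu_t}}{1-\beta_1^t},
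$$

where the bar denotes the block mean. This is the denominator of Appendix B with $b=T$, decay rate $\sqrt{\beta_2}$ and envelope $(\overline{g_t^2})^{1/2}$. For these parameters $L\asymp1$ and $1-\sqrt{\beta_2}\asymp1-\beta_2$.

For the upper bound, average Lemma A.1 and (5) over the block. The second case of Lemma A.3 applies with $\overline{\mu_t^2}$ in place of $\mu_t^2$. Indeed, $b=T$ makes $\psi(z)=z^{-1/2}$ on $(0,N]$, so only $H_t\ge\sqrt{Q_t}$ is needed. The rest of Appendix A is unchanged.

For the lower bound, (6) still holds. Pair the entries of each block, giving a leftover entry zero gradients. The first entry of each pair receives the gradient $g_t$ from Appendix B. The second receives $\pm\sqrt{e_t^2-g_t^2}$, with the sign of its current weight, so its regret against zero is nonnegative.

The block mean of the squared gradients is then a fixed multiple of $e_t^2$, which we absorb into $\gamma_t$. Appendix B applies to the first entries, which form at least a third of each block. ∎

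*Proof of Theorem 3.5.* The denominator (3) is nondecreasing and satisfies $H_t\le\sqrt{N_t}$, while $\gamma_t$ is nonincreasing. Thus $A_t=H_t/\gamma_t$ is nondecreasing and $A_T\le\sqrt{MT}$. By Hölder's inequality and (5),

$$
H_t^2\ge c_t^{1/p}r_t^{1/q}\ge\sum_{s\le t}\beta_2^{t-s}g_s^2\ge\frac12\sum_{s\le t}\beta_2^{t-s}\mu_s^2.
$$

Apply Lemma A.2 up to time $t$, with $\psi(z)=z^{-1/2}$ and $Z=N_t$. Since $\beta_2\ge1/2$,

$$
\sum_{s\le t}\frac{\mu_s^2}{H_s}\le2\sqrt{2N_t}\,\big(1+(1-\beta_2)t\big)\le\frac{6t}{\sqrt{N_t}}.
$$

For $t/2<s\le t$ we have $\gamma_s\le\sqrt{2N_t/(Mt)}$, and therefore

$$
M\sum_{t/2<s\le t}\frac{\mu_s^2}{A_s}\le6\sqrt{2Mt}.
$$

Summing over $t=T,\lfloor T/2\rfloor,\lfloor T/4\rfloor,\dots$ gives $M\sum_{s\le T}\mu_s^2/A_s\lesssim\sqrt{MT}$. Lemma A.1 with $P=0$ now bounds the regret of each entry by an absolute multiple of $\sqrt{MT}$. ∎
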